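\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\hlin}{h^{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Memorizing Gaussians with one gradient step on deep networks: orthogonal versus Gaussian initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one gradient step on a network of width $d$ and depth $L$, with orthogonal initialization and a shifted absolute value activation, memorizes $\Omega\left(\frac{Ld^2}{\log^4(Ld)}\right)$ randomly labeled Gaussians in $\reals^d$. The width can be poly-logarithmic in the depth. With Gaussian initialization, depth stops helping at $L\approx d$: if the gradient carries inverse-polynomial relative noise, then no update based on it memorizes more than $O(d^3\log^3(Ld))$ examples.
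\end{abstract}

\section{Introduction}

How small can a neural network be, if gradient training is to make it memorize a sample $(x_1,y_1),\ldots,(x_m,y_m)\in\reals^d\times\{\pm1\}$? By memorizing we mean that the trained function $h$ has $y_ih(x_i)>0$ for all $i$.

Several results need only $\tilde O(m)$ parameters. Daniely \cite{D20} showed that at depth two, one gradient step from orthogonal initialization is enough, with the absolute value as the leading example of an activation. Other results for depth two appear in \cite{D19,BELM,MZ}. Bombari, Amani and Mondelli \cite{BAM} allow any fixed depth, but their sample size is bounded by the size of a single weight matrix. With hand-made weights, width $d$ and depth $L$ suffice for $\tilde\Omega(L^2d^2)$ examples \cite{VYS,YY}. Those constructions involve no training.

In this paper we ask how many layers the single step of \cite{D20} can use, and whether the orthogonality assumed there matters. We find that from orthogonal initialization it uses essentially all $L$ layers, and from Gaussian initialization only about $d$ of them.

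This gap is invisible at infinite width, where the two initializations have the same tangent kernel \cite{HDX}. The closest separation we know of is by Hu, Xiao and Pennington \cite{HXP}, for the convergence time of deep {\em linear} networks. Hanin and Nica \cite{HN} showed that gradient norms in Gaussian ReLU networks are log-normal, with log-variance proportional to $L/d$. Day, Kahn and Roberts \cite{DKR} studied how orthogonal weights suppress fluctuations of this kind. That orthogonal matrices and the absolute value preserve gradient norms is well known (e.g.\ \cite{ALG}). So is the fact that the infinite-width tangent kernel of a chaotic network is nearly diagonal \cite{XPS}.

\paragraph{Main Results.}
The $x_i$'s are independent $\cn(0,I_d)$ vectors and the $y_i$'s are independent uniform signs. The network has $d\times d$ matrices $W_1,\ldots,W_L$ and computes
\[
a_0=x,\qquad z_\ell=W_\ell a_{\ell-1},\qquad a_\ell=\sigma(z_\ell),\qquad h_W(x)=\inner{v,a_L},
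\]
where $v\in\{\pm1/\sqrt d\}^d$ is fixed and $|\sum_iv_i|\le1$. The initial matrices are independent. The initialization is {\em orthogonal} if they are uniform orthogonal matrices, and {\em Gaussian} if their entries are independent $\cn(0,1/d)$. Let $N=Ld$. We always assume $d\ge\ln^6N$, and asymptotics are as $N\to\infty$.

Fix a large universal constant $C_0$. The activation is the absolute value, shifted by slightly more than its mean and scaled to unit second moment:
\[
\sigma(z)=\lambda(|z|-\mu-\delta),\quad \mu=\sqrt{\tfrac2\pi},\quad \delta=C_0\left(\tfrac{\ln N}{d}\right)^{1/4},\quad \lambda=(1-\mu^2+\delta^2)^{-1/2}\approx1.66 .
\]
We take one step, with a separate step size $\eta_\ell\ge0$ for each layer:
\[
W^+_\ell=W_\ell+\eta_\ell G_\ell,\qquad G_\ell=\sum_{i=1}^mG^i_\ell,\qquad G_\ell^i=y_i\nabla_{W_\ell}h_W(x_i).
\]
Let $\gamma=C_0\sqrt{\ln N}$. For $m\le N^2$ this is, w.p.\ $1-o(1)$, the gradient step for the hinge loss $\sum_i(\gamma-y_ih_W(x_i))_+$ (see lemma \ref{lem:forward}). We also consider the {\em linearized network} and the {\em noisy gradient},
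\[
\hlin(x)=h_W(x)+\sum_\ell\inner{\nabla_{W_\ell}h_W(x),W_\ell^+-W_\ell},\qquad \hat G_\ell=G_\ell+N^{-\alpha}s_\ell\,\Xi_\ell .
\]
Here $s_\ell^2=\sum_i\|G^i_\ell\|_F^2$ is the mean of $\|G_\ell\|^2_F$ over the labels, the $\Xi_\ell$'s are independent standard Gaussian matrices, and $\alpha\ge10$ is an arbitrarily large constant. The noise models a gradient that is known to $O(\log N)$ significant bits.

\begin{theorem}\label{thm:orth}
There is a universal constant $C$ for which the following holds. Let the initialization be orthogonal, $L\ge100\ln N$ and $m\le\frac{Ld^2}{C\ln^4N}$. Put $p=L-\lceil40\ln N\rceil$, and take $\eta_\ell=\frac{\gamma}{pd}\lambda^{-2(L-\ell+1)}$ for $\ell\le p$ and $\eta_\ell=0$ for $\ell>p$. Then w.p.\ $1-o(1)$, all $i\in[m]$ satisfy
\[
y_ih_{W^+}(x_i)\ge\gamma/2\quad\text{and}\quad y_i\hlin(x_i)\ge\gamma/2 .
\]
The same holds if the step uses $\hat G$ in place of $G$.
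\end{theorem}

\begin{theorem}\label{thm:gauss}
There is a universal constant $C$ for which the following holds. Let the initialization be Gaussian, $d\ge\ln^CN$ and $m=\omega(d^3\ln^3N)$. Let $\hat y\in\{\pm1\}^m$ be any function of $W$, the inputs, and $\hat G$. Then w.p.\ $1-o(1)$, $\hat y_i=y_i$ for only $(\frac12+o(1))m$ indices.
\end{theorem}

Theorem \ref{thm:gauss} covers the network after a noisy step, whatever the step sizes or the preconditioner. Up to logarithmic factors, at depth $d^{10}$ the two initializations memorize at least $d^{12}$ and at most $d^3$ examples. At depth $\exp(d^{c})$, for a small constant $c>0$, the gap is super-polynomial in $d$. Our last result shows that the exponent in theorem \ref{thm:gauss} is tight, and that for the linearized network the barrier remains when there is no noise.

\begin{theorem}\label{thm:lin}
There is a universal constant $C$ for which the following holds. Let the initialization be Gaussian, $d\ge\ln^CN$ and $L_*=\min(L,d)$.
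\begin{enumerate}
\item If $m\le L_*d^2/\ln^CN$, then for suitable step sizes, and with either $G$ or $\hat G$, $\hlin$ memorizes all the examples w.p.\ $1-o(1)$.
\item If $m\ge L_*d^2\ln^CN$, then for any deterministic step sizes, and with the exact gradient, $\hlin$ memorizes only $(\frac12+o(1))m$ examples w.p.\ $1-o(1)$.
\end{enumerate}
\end{theorem}

The reason for the gap is as follows. With orthogonal weights all examples have nearly the same gradient norm in every layer, so they share each layer equally. With Gaussian weights the log-norms behave like independent random walks. Each layer that is much further than $d$ from the output is then taken over by the few examples whose walks are in the lead, and a typical example is never one of them.

\paragraph{Open Questions.}
We do not prove an upper bound for the nonlinear Gaussian network after an {\em exact} step, though we expect $\tilde O(d^3)$ there too. Does the same barrier hold for orthogonal initialization whenever $|\sigma'|$ is not constant? Our step sizes decay exponentially with the distance from the output, so $W^+$ must be stored to high precision. Can this be avoided?

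\section{Proof of theorem \ref{thm:orth}}

\subsection{Some Tail Inequalities}

Write $\Lambda=\ln N$ and $\epsilon=\sqrt{\Lambda/d}$, so that $\delta^2=C_0^2\epsilon$. The norm $\|\cdot\|$ is the Euclidean or the operator norm. An event holds {\em w.h.p.} if it fails w.p.\ $O(N^{-20})$. We apply each inequality below with failure probability $N^{-100}$, which leaves room for all our union bounds.

\begin{theorem}[Bernstein; {\cite[chapter 2]{Wa}}]
Let $X_1,\ldots,X_n$ be real martingale differences whose sub-exponential norms, given the past, are at most $B$. Then w.h.p.\ $|\sum_iX_i|=O(B\sqrt{n\Lambda}+B\Lambda)$.
\end{theorem}

In particular, a quadratic form of bounded operator norm in $O(d)$ standard Gaussians is w.h.p.\ within $O(\epsilon d)$ of its mean.

\begin{theorem}[Azuma; {\cite[section 7]{Tr}}]
Let $X_1,\ldots,X_n$ be matrix martingale differences with at most $d$ rows and columns and $\|X_i\|\le B$. Then w.h.p.\ $\|\sum_iX_i\|=O(B\sqrt{n\Lambda})$.
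\end{theorem}

\begin{theorem}[Concentration; {\cite[chapter 5]{Ve}}]\label{thm:conc}
W.h.p., a $B$-Lipschitz function of a standard Gaussian vector is within $O(B\sqrt\Lambda)$ of its mean. For a function of a uniform element of $SO(n)$, with the Frobenius metric, the bound is $O(B\sqrt{\Lambda/n})$.
\end{theorem}

\begin{lemma}\label{lem:flip}
Let $w\sim\cn(0,I_d)$. W.h.p., $\|w\|_4=O(d^{1/4})$, and for all $s>0$ and all $z$ with $\|z-w\|\le s\sqrt d$, at most $O(s^{2/3}d+\Lambda)$ coordinates have $z_iw_i\le0$.
\end{lemma}
\begin{proof}
The first bound follows from theorem \ref{thm:conc}. Chernoff's bound at dyadic values of $\tau\in[1/d,1]$ shows that w.h.p., for all $\tau>0$, at most $O(\tau d+\Lambda)$ coordinates have $|w_i|\le\tau$. At most $s^2d/\tau^2$ coordinates have $|z_i-w_i|>\tau$. Take $\tau=s^{2/3}$.
\end{proof}

\subsection{The Forward Pass}

This subsection treats both initializations. Let $D_\ell=\mathrm{diag}(\sign z_\ell)$, with $\sign0=1$, and let
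\[
b_L=D_Lv,\qquad b_\ell=D_\ell W_{\ell+1}^Tb_{\ell+1},\qquad\text{so that}\qquad\nabla_{W_\ell}h_W(x)=\lambda^{L-\ell+1}b_\ell a_{\ell-1}^T .
\]
We follow $r$ independent inputs at once, where $r\le2$ in the orthogonal case and $r\le d^{1/20}$ in the Gaussian case. Superscripts distinguish the inputs. When $r=2$ we mark the second input with a prime, and write $\rho_\ell=\inner{a_\ell,a_\ell'}/d$.

Let $A_\ell$ and $Z_\ell$ be the $d\times r$ matrices with columns $a^j_\ell$ and $z_\ell^j$, and let $P_\ell$ and $Q_\ell$ be the projections on their column spaces. Put $\Sigma_\ell=A_\ell^TA_\ell/d$ and $U_\ell=A_\ell(A_\ell^TA_\ell)^{-1/2}$. There are standard Gaussian $d\times r$ matrices $H_\ell$, independent of each other and of the inputs, such that
\begin{equation}\label{eq:forward}
Z_\ell=H_\ell\Sigma_{\ell-1}^{1/2}\ \text{ (Gaussian)},\qquad Z_\ell=H_\ell(H_\ell^TH_\ell/d)^{-1/2}\Sigma_{\ell-1}^{1/2}\ \text{ (orthogonal)}.
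\end{equation}
In the Gaussian case $H_\ell=\sqrt dW_\ell U_{\ell-1}$. We call the inputs together with $Z_1,\ldots,Z_L$ the {\em forward pass}. Given the forward pass the $W_\ell$'s are independent, and each has its original law conditioned on $W_\ell A_{\ell-1}=Z_\ell$. This is the conditioning technique of \cite{Bo}.

Let $\cR$ be the set of symmetric $r\times r$ matrices whose diagonal entries are within $\delta$ of $1$, and whose other entries are within $10\delta^2$ of $0$. Our assumptions give $r\delta^{1/3}=o(1)$, so $\|\Sigma-I\|=O(\delta)$ on $\cR$. Let $|\cdot|_\infty$ be the largest absolute value of an entry, and let $\cm(\Sigma)=\E_{z\sim\cn(0,\Sigma)}\sigma(z)\sigma(z)^T$.

\begin{lemma}\label{lem:mean}
On $\cR$, the map $\cm$ is $(1-\delta)$-Lipschitz for $|\cdot|_\infty$. Its diagonal entries are within $\delta-\delta^2$ of $1$, and its other entries lie in $[0.9\delta^2,6\delta^2]$.
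\end{lemma}
\begin{proof}
Let $q_j=\sqrt{\Sigma_{jj}}$ and $e_j=\lambda(\mu(q_j-1)-\delta)\in[-2.4\delta,-0.95\delta]$. Then
\[
\cm_{jj}=\lambda^2(1-\mu^2)\Sigma_{jj}+e_j^2,\qquad \cm_{ij}=e_ie_j+\lambda^2q_iq_j\,\phi\left(\frac{\Sigma_{ij}}{q_iq_j}\right).
\]
Here $\phi(\tau)=\frac2\pi(\sqrt{1-\tau^2}+\tau\arcsin\tau-1)$ is the covariance of the absolute values of $\tau$-correlated standard Gaussians. The entry $\cm_{jj}$ equals $1$ at $\Sigma_{jj}=1$, and its derivative is $\lambda^2(1-\mu^2)+\lambda\mu e_j/q_j\in[0,1-\delta]$. Since $0\le\phi(\tau)\le\tau^2$ and $|\phi'(\tau)|\le|\tau|$, the other entries lie in the stated range and have partial derivatives $O(\delta)$.
\end{proof}

\begin{lemma}\label{lem:forward}
W.h.p.\ $\Sigma_0\in\cR$, and for all $\ell\in[L]$ and all inputs $i\ne j$,
\begin{enumerate}
\item $\Sigma_\ell\in\cR$, and its off-diagonal entries are at least $\delta^2/2$.
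\item $\|Q_\ell D^j_\ell P_\ell\|\le0.61$ and $\tr(D_\ell^iD_\ell^j)=o(d)$. In the Gaussian case $\tr(D_\ell^iD_\ell^j)=O(\epsilon d)$.
\item $|h_W(x_j)|\le\gamma/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Bernstein, $|\Sigma_0-I|_\infty=O(\epsilon)$. Suppose that $\Sigma_{\ell-1}\in\cR$. In the Gaussian case Bernstein gives $|\Sigma_\ell-\cm(\Sigma_{\ell-1})|_\infty=O(\epsilon)$. The same holds in the orthogonal case, because the extra factor in \eqref{eq:forward} is $I+O(\epsilon)$. These constants do not depend on $C_0$, so the errors are at most $\delta^2/4$ once $C_0$ is large. Item 1 follows by induction from lemma \ref{lem:mean}.

For item 2, let $w^j$ be the columns of $H_\ell$. Then $\|z_\ell^j-w^j\|=O(\delta\sqrt d)$, so by lemma \ref{lem:flip} their signs differ in $O(\delta^{2/3}d)$ coordinates. This gives $\tr(D^i_\ell D^j_\ell)=o(d)$. In the Gaussian case this trace is, given $\Sigma_{\ell-1}$, a sum of $d$ independent signs of mean $O(\delta^2)$, and is therefore $O(\epsilon d)$.

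Now replace every $z_\ell^i$ by $w^i$ in the matrix $Z_\ell^TD^j_\ell A_\ell/d$. By H\"older's inequality and the bound on $\|w^i\|_4$, each entry changes by $O(\delta^{1/3})$. By Bernstein, the $(j,j)$ entry of the new matrix is $\sqrt{1-\mu^2}+O(\delta)$, and all the others are $O(\delta)$. The bound on $\|Q_\ell D^j_\ell P_\ell\|$ follows, as $\sqrt{1-\mu^2}<0.603$ and the singular values of $A_\ell/\sqrt d$ and $Z_\ell/\sqrt d$ are $1+o(1)$.

For item 3 use \eqref{eq:forward} with $r=1$. It gives $z_L=qw$, with $w$ standard Gaussian and $q=1+o(1)$. Hence $h_W(x)=\lambda q\sum_iv_i(|w_i|-\mu)+o(1)\sum_iv_i=O(\sqrt\Lambda)$.
\end{proof}

\subsection{Proof}

Let the initialization be orthogonal, so that every $b_\ell$ is a unit vector. Put $k=L-p$, and note that $\lambda^k\ge N^{20}$ and $p\ge L/2$. Write $h_W=F\circ f_W$, where $f_W(x)=a_p$ is the trained part and $F$ consists of the top $k$ layers. The function $F$ is piecewise linear and $\lambda^k$-Lipschitz. Its gradient at $u$ is $\lambda^kg(u)$, where $g(u)=W_{p+1}^TD_{p+1}\cdots W_L^TD_Lv$ is a unit vector and the signs are those produced by $u$. For $\ell\le p$ define orthogonal matrices $J_\ell$ and a matrix-valued kernel $S$ by
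\[
J_p=D_p,\qquad J_\ell=J_{\ell+1}W_{\ell+1}D_\ell,\qquad S(x,x')=\frac1p\sum_{\ell=1}^p\rho_{\ell-1}J_\ell J_\ell'^T .
\]
Then $b_\ell=J_\ell^Tg(a_p)$, and w.h.p.\ $S(x,x)$ is a scalar matrix $(1+o(1))I$. We first show that for two different inputs the terms of $S$ cancel.

\begin{lemma}\label{lem:kernel}
W.h.p.\ $\|S(x,x')\|=O\left(\frac{\Lambda}{\sqrt{Ld}}\right)$ and $g(a_p)^TS(x,x')g(a_p')=O\left(\frac{\epsilon\Lambda}{\sqrt{Ld}}\right)$.
\end{lemma}
\begin{proof}
Condition on a forward pass of $x,x'$ that satisfies lemma \ref{lem:forward}. For a fixed matrix $M$ let $\ct_\ell(M)=\E\, W_{\ell+1}D_\ell MD'_\ell W_{\ell+1}^T$.

\begin{claim}\label{cl:contract}
$\|\ct_{\ell+n-1}\cdots\ct_\ell(M)\|\le6(3/4)^n\|M\|$.
\end{claim}
\begin{proof}
The matrix $W_{\ell+1}P_\ell$ is fixed, and $W_{\ell+1}$ restricts to a uniform isometry from $\ker P_\ell$ to $\ker Q_{\ell+1}$. So, with $B=D_\ell MD_\ell'$,
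\[
\ct_\ell(M)=s^+I+R^+,\qquad s^+=\frac{\tr(B(I-P_\ell))}{d-2},\qquad R^+=W_{\ell+1}P_\ell BP_\ell W_{\ell+1}^T-s^+Q_{\ell+1}.
\]
We always have $R^+=Q_{\ell+1}R^+Q_{\ell+1}$ and $2|s^+|+\|R^+\|\le4\|M\|$. Suppose that $M=sI+R$ with $R=Q_\ell RQ_\ell$, as is the case after one application. Since $R$ and $P_\ell$ have rank at most $2$, item 2 of lemma \ref{lem:forward} gives $|s^+|=o(|s|+\|R\|)$ and $\|R^+\|\le|s|+0.61\|R\|+|s^+|$. Hence $2|s^+|+\|R^+\|\le\frac34(2|s|+\|R\|)$.
\end{proof}

We now use Gordin's martingale decomposition \cite{Go}. Let $M_1=\rho_0I$ and $M_{\ell+1}=\rho_\ell I+\ct_\ell(M_\ell)$. By claim \ref{cl:contract}, $\|M_\ell\|=O(\epsilon)$. Telescoping gives
\[
pS(x,x')=J_pM_pJ_p'^T+\sum_{\ell<p}J_{\ell+1}\left[W_{\ell+1}D_\ell M_\ell D_\ell'W_{\ell+1}^T-\ct_\ell(M_\ell)\right]J_{\ell+1}'^T .
\]
The matrices $J_{\ell+1},J'_{\ell+1}$ depend only on $W_{\ell+2},\ldots,W_p$. Thus, if the weights are revealed from the top down, the summands are martingale differences of norm $O(\epsilon)$. Azuma gives $\|S\|=O(\epsilon\sqrt{\Lambda/p})$, which is the first bound.

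For the second, condition also on $W_1,\ldots,W_p$. Let $S_p=D_pSD_p'$ and $S_{\ell+1}=\ct_\ell(S_\ell)$. The quantity to be bounded is $b_p^TS_pb_p'$. Given the layers above $\ell+1$, the variable $b_\ell^TS_\ell b_\ell'$ is a $2\|S_\ell\|$-Lipschitz function of $W_{\ell+1}$, with mean $b_{\ell+1}^TS_{\ell+1}b'_{\ell+1}$. It involves the images of only two vectors, so the random part of $W_{\ell+1}$ may be taken in $SO(d-2)$. By theorem \ref{thm:conc} and claim \ref{cl:contract},
\[
|b_p^TS_pb'_p|\le\|S_L\|+O(\epsilon)\sum_{\ell\ge p}\|S_\ell\|=O(\epsilon\|S\|).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:top}
There is a constant $c>0$ such that w.h.p., every $u$ with $\|u-f_W(x)\|\le c\sqrt d\,\lambda^{-k}$ has $\inner{g(u),g(f_W(x))}\ge7/8$.
\end{lemma}
\begin{proof}
We first show that $\|b_\ell\|_4=O(d^{-1/4})$. This is clear for $\ell=L$. By \eqref{eq:forward} with $r=1$, $z_\ell$ is $1+o(1)$ times a standard Gaussian vector, so $\hat a=a_\ell/\|a_\ell\|$ has $\|\hat a\|_4=O(d^{-1/4})$. Given the forward pass and $b_{\ell+1}$, the vector $D_\ell b_\ell=W_{\ell+1}^Tb_{\ell+1}$ is a combination, with coefficients in $[-1,1]$, of $\hat a$ and a uniform unit vector orthogonal to $\hat a$. The latter is the normalization of $w-\inner{w,\hat a}\hat a$ for a standard Gaussian $w$, so it satisfies the same bound.

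Let $\bar z_\ell,\bar D_\ell$ be the pre-activations and signs produced by $u$. Then $\|\bar z_\ell-z_\ell\|\le c\lambda^{-(L-\ell)}\sqrt d$. By lemma \ref{lem:flip}, $\bar D_\ell$ and $D_\ell$ differ in $n_\ell=O((c\lambda^{-(L-\ell)})^{2/3}d+\Lambda)$ places. Replacing the sign matrices one at a time, from the bottom up, and using H\"older's inequality,
\[
\|g(u)-g(f_W(x))\|\le\sum_{\ell>p}\|(\bar D_\ell-D_\ell)b_\ell\|\le2\sum_{\ell>p}n_\ell^{1/4}\|b_\ell\|_4=O\left(c^{1/6}+k(\Lambda/d)^{1/4}\right).
\]
Since $d\ge\Lambda^6$, this is at most $1/2$ for a small enough $c$. Both vectors are unit vectors, so the lemma follows.
\end{proof}

Call $x$ {\em regular} if under $W$, up to layer $p$, all $\|a_\ell\|$ (including $\|x\|$) are at most $2\sqrt d$, and all pre-activations have absolute value at least $N^{-5}$. By \eqref{eq:forward} and lemma \ref{lem:forward}, a random input is regular w.p.\ $1-O(N^{-4})$. Call weights $V$ {\em close} if $V_\ell=W_\ell$ for $\ell>p$ and $\|V_\ell-W_\ell\|\le N^{-15}\lambda^{-(p-\ell+1)}$ for $\ell\le p$.

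Close weights can change the top layers' activations completely. Nevertheless, the second part of the next lemma shows that they cannot make the output large on a fresh input. The idea is shadowing, from hyperbolic dynamics \cite{Bw}: the change in the weights is traded for a tiny change in the input.

\begin{lemma}\label{lem:close}
Fix $W$, and let $V,V'$ be close.
\begin{enumerate}
\item For regular $x$, with $\Delta_\ell=\lambda^{p-\ell+1}(V'_\ell-V_\ell)$,
\[
\Big\|f_{V'}(x)-f_V(x)-\sum_{\ell\le p}J_\ell\Delta_\ell a_{\ell-1}\Big\|=O(N^{-14})\sum_{\ell\le p}\|\Delta_\ell\| .
\]
\item $\Pr_x\left(x\text{ is regular and }|h_V(x)|>\gamma/10\right)\le2\Pr_x\left(|h_W(x)|>\gamma/10\right)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x$ be regular. By induction on $\ell\le p$, replacing $W$ by close weights moves $z_\ell$ by at most $3\ell\sqrt dN^{-15}\lambda^{-(p-\ell+1)}$. So no sign changes up to layer $p$, each $a_\ell$ moves by at most $3N^{-14}$, and each $J_\ell$ moves by at most $2pN^{-15}$. Item 1 follows by integrating the derivative of $f$ along the segment from $V$ to $V'$, all of whose points are close.

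For item 2, given a sign pattern $D=(D_1,\ldots,D_p)$, let $f_{V,D}$ be the affine map obtained from $f_V$ by replacing each $|z_\ell|$ with $D_\ell z_\ell$. For a regular $x$ with pattern $D$, define $\Phi(x)=f_{W,D}^{-1}(f_{V,D}(x))$. The linear part of $f_{W,D}$ is $\lambda^p$ times an orthogonal matrix, so
\[
\|\Phi(x)-x\|=\lambda^{-p}\|f_V(x)-f_W(x)\|\le3N^{-14}\lambda^{-p}.
\]
Under $W$ the map $x\mapsto z_\ell$ is $\lambda^{\ell-1}$-Lipschitz, so $\Phi(x)$ has pattern $D$ as well. It follows that $f_W(\Phi(x))=f_V(x)$, and hence $h_W(\Phi(x))=h_V(x)$.

The map $\Phi$ preserves patterns and is affine and invertible on each pattern, so it is injective on the regular inputs. Its Jacobian is $\prod_\ell|\det V_\ell|\ge(1-N^{-15})^N$, and the Gaussian densities at $x$ and at $\Phi(x)$ have ratio $1+o(1)$. Item 2 follows by a change of variables.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:orth}]
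As in \cite{D20}, we separate each example's own gradient from the rest. Let $W^i_\ell=W^+_\ell-\eta_\ell G^i_\ell$, $g_i=g(f_W(x_i))$ and $S_{ij}=S(x_i,x_j)$. Since $m\le N^2$, w.p.\ $1-o(1)$ all the inputs are regular, and lemmas \ref{lem:forward}, \ref{lem:kernel} and \ref{lem:top} hold for all inputs and pairs of inputs. For $\ell\le p$,
\[
\lambda^{p-\ell+1}\eta_\ell G^j_\ell=\frac{\gamma\lambda^{-k}}{pd}\,y_j\,(J_\ell^j)^Tg_j\,(a^j_{\ell-1})^T .
\]
The norms of these matrices, summed over $j$ and $\ell$, are at most $N^2\lambda^{-k}\le N^{-18}$. So $W^+$ and all the $W^i$'s are close, and item 1 of lemma \ref{lem:close} gives
\begin{align}
f_{W^i}(x_i)-f_W(x_i)&=\lambda^{-k}\Big(\gamma\sum_{j\ne i}y_jS_{ij}g_j+O(N^{-12})\Big),\label{eq:others}\\
f_{W^+}(x_i)-f_{W^i}(x_i)&=\lambda^{-k}\left(\gamma y_iS_{ii}g_i+O(N^{-12})\right).\label{eq:own}
\end{align}
Now, $x_i$ is independent of $(W,W^i)$. Item 2 of lemma \ref{lem:close}, averaged over $(W,W^i)$, and item 3 of lemma \ref{lem:forward} show that w.p.\ $1-o(1)$, $|h_{W^i}(x_i)|\le\gamma/10$ for all $i$.

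Next, the vectors $S_{ij}g_j$ do not depend on the labels. By Azuma and lemma \ref{lem:kernel}, w.h.p.
\[
\gamma\Big\|\sum_{j\ne i}y_jS_{ij}g_j\Big\|=O\left(\Lambda^2\sqrt{\frac m{Ld}}\right)\le\frac{c\sqrt d}2,
\]
provided that $C$ is large. As $\gamma=o(\sqrt d)$, equation \eqref{eq:others} shows that the segment from $f_{W^i}(x_i)$ to $f_{W^i}(x_i)+\lambda^{-k}\gamma y_iS_{ii}g_i$ lies in the ball of lemma \ref{lem:top}. On this segment $F$ has slope at least $\frac78\lambda^k$ in the direction $g_i$. (A pre-activation that vanishes on a whole piece of the segment has derivative zero there, so its sign is immaterial.) By \eqref{eq:own},
\[
y_ih_{W^+}(x_i)\ge-\frac\gamma{10}+\frac78(1-o(1))\gamma-o(1)\ge0.7\gamma .
\]
Likewise, $\hlin(x_i)=h_W(x_i)+\gamma\sum_jy_jg_i^TS_{ij}g_j$. By Azuma and lemma \ref{lem:kernel}, the terms $j\ne i$ add up to $O(\gamma\Lambda^2\sqrt{m/(Ld^2)})\le\gamma/10$. So $y_i\hlin(x_i)\ge0.7\gamma$.

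Finally, $s_\ell\le2\sqrt{md}\,\lambda^{L-\ell+1}$ and w.h.p.\ $\|\Xi_\ell\|\le2d$. The noise therefore moves $W_\ell^+$ by at most $N^{-8}\lambda^{-(L-\ell+1)}$. This changes $\hlin(x_i)$ by $o(1)$, and by item 1 of lemma \ref{lem:close} it changes $h_{W^+}(x_i)$ by $o(1)$.
\end{proof}

\section{Proof of theorem \ref{thm:gauss}}

From now on the initialization is Gaussian, $d\ge\Lambda^C$, and $2\le r\le\lceil\Lambda^{10}\rceil$. The notation $\tilde O$ hides powers of $\Lambda$ whose exponents do not depend on $C$.

\subsection{The Backward Pass}

Let $P_\ell^\perp=I-P_\ell$. We may write $W_{\ell+1}=H_{\ell+1}U_\ell^T/\sqrt d+\tilde W_{\ell+1}P_\ell^\perp$, where the $\tilde W_\ell$'s are fresh copies of the weights, independent of the forward pass. For each input put
\[
\hat b_\ell=b_\ell/\|b_\ell\|,\qquad\zeta_\ell=H_\ell^T\hat b_\ell\in\reals^r,\qquad\xi_\ell=\sqrt d\,\tilde W_{\ell+1}^T\hat b_{\ell+1}.
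\]
Then for $1\le\ell<L$,
\begin{equation}\label{eq:back}
\frac{b_\ell}{\|b_{\ell+1}\|}=\frac{D_\ell(U_\ell\zeta_{\ell+1}+P_\ell^\perp\xi_\ell)}{\sqrt d},\qquad
\zeta_\ell=\Psi_\ell(\zeta_{\ell+1}),\quad\Psi_\ell(\zeta)=\frac{H_\ell^TD_\ell(U_\ell\zeta+P^\perp_\ell\xi_\ell)}{\sqrt{\|\zeta\|^2+\|P_\ell^\perp\xi_\ell\|^2}} .
\end{equation}
We reveal the forward pass, and then $\tilde W_L,\tilde W_{L-1},\ldots$ in turn. ``The past'' refers to this order. Let $B_\ell$ be the Gram matrix of $\hat b^1_\ell,\ldots,\hat b^r_\ell$. Then $(\xi^1_\ell,\ldots,\xi^r_\ell)=\Gamma_\ell B_{\ell+1}^{1/2}$, where $\Gamma_\ell$ is a standard Gaussian $d\times r$ matrix independent of the past. In particular, for a fixed $j$ the vectors $\xi^j_\ell$ are standard Gaussians, independent of each other and of the forward pass.

\begin{lemma}\label{lem:back}
There is $R=O(\sqrt{r\Lambda})$ such that w.h.p., for all layers and inputs,
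\begin{enumerate}
\item $\|\zeta_\ell\|\le0.9R$. On the ball of radius $R$, $\Psi_\ell$ is $\frac34$-Lipschitz and bounded by $0.9R$.
\item The off-diagonal entries of $B_\ell$ are $O(\epsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Bernstein and $|\sum_iv_i|\le1$, the entries of $Z_L^TD_Lv$ are $O(\sqrt\Lambda)$, so $\|\zeta_L\|=O(\sqrt{r\Lambda})$. Lemma \ref{lem:forward} gives $\|H_\ell^TD_\ell U_\ell\|\le0.62\sqrt d$. W.h.p.\ we also have $\|H_\ell^TD_\ell P^\perp_\ell\xi_\ell\|=O(\sqrt{dr\Lambda})$ and $\|P_\ell^\perp\xi_\ell\|^2=(1+o(1))d$. On the ball, therefore, $\|\Psi_\ell\|\le0.63R+O(\sqrt{r\Lambda})$, and the derivative of $\Psi_\ell$ has norm at most $0.63+O(R^2/d)$. This gives item 1.

We prove item 2 by downward induction. For $\ell=L$ the entries are $\tr(D^i_LD^j_L)/d=O(\epsilon)$. By \eqref{eq:back}, given the past, $\inner{b^i_\ell,b^j_\ell}/(\|b^i_{\ell+1}\|\|b^j_{\ell+1}\|)$ has mean
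\begin{equation}\label{eq:mean}
\frac1d\left[(\zeta^i_{\ell+1})^TU_\ell^TD^i_\ell D^j_\ell U_\ell\zeta^j_{\ell+1}+(B_{\ell+1})_{ij}\tr(P_\ell^\perp D^i_\ell D^j_\ell)\right]=\tilde O(1/d).
\end{equation}
Its deviation from the mean is $\frac1d$ times the sum of a centered Gaussian quadratic form of bounded operator norm and a linear form of norm $O(R)$. This deviation has sub-exponential norm $O(d^{-1/2})$, and is $O(\epsilon)$ w.h.p. Since $\|b_\ell\|/\|b_{\ell+1}\|=1+o(1)$, the induction closes.
\end{proof}

\begin{lemma}\label{lem:walk}
There are numbers $c_t$ and independent random walks $Y^1,\ldots,Y^r$, with steps distributed as $\ln\chi^2_{d-r}-\E\ln\chi^2_{d-r}$, such that w.h.p., for all $j\le r$ and $0\le t<L$,
\[
\left|\ln\|b^j_{L-t}\|^2-c_t-Y^j_t\right|\le\sqrt{t/d}.
\]
\end{lemma}
\begin{proof}
Fix $j$, and let $e_j$ be the $j$'th basis vector. By \eqref{eq:back},
\[
\ln\frac{\|b^j_\ell\|^2}{\|b^j_{\ell+1}\|^2}=\ln\frac{\|P_\ell^\perp\Gamma_\ell e_j\|^2}d+\underbrace{\ln\frac{\|P^\perp_\ell\xi^j_\ell\|^2}{\|P_\ell^\perp\Gamma_\ell e_j\|^2}}_{X_\ell}+\underbrace{\ln\left(1+\frac{\|\zeta^j_{\ell+1}\|^2}{\|P_\ell^\perp\xi^j_\ell\|^2}\right)}_{V_\ell}.
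\]
The variables $\|P_\ell^\perp\Gamma_\ell e_j\|^2$, over all $\ell$ and $j$, are independent $\chi^2_{d-r}$. They define the walks. The two claims below, in which the sums are over $L-t\le\ell<L$, complete the proof.

\begin{claim}
W.h.p.\ $\sum_\ell X_\ell=\tilde O(\sqrt t/d)$.
\end{claim}
\begin{proof}
We have $\xi^j_\ell=\Gamma_\ell e$ for the unit vector $e=B_{\ell+1}^{1/2}e_j$, and $\|e-e_j\|=\tilde O(d^{-1/2})$ by lemma \ref{lem:back}. W.h.p.\ $\Gamma_\ell^TP^\perp_\ell\Gamma_\ell=(d-r)I+M$ with $\|M\|=\tilde O(\sqrt d)$. So the two squared norms in $X_\ell$ differ by $e^TMe-e_j^TMe_j=\tilde O(1)$, and $X_\ell=\tilde O(1/d)$. The reflection that exchanges $e$ and $e_j$ shows that $X_\ell$ is symmetric given the past. It thus remains a martingale difference after truncation at $\tilde O(1/d)$, and Azuma applies.
\end{proof}

\begin{claim}
W.h.p.\ $\sum_\ell V_\ell$ is within $\tilde O(d^{-7/8}\sqrt t)$ of a number that depends on $t$ but not on $j$.
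\end{claim}
\begin{proof}
W.h.p.\ $0\le V_\ell\le2R^2/d$. By \eqref{eq:forward} and \eqref{eq:back}, $V_\ell$ is a function of independent variables: the inputs, which we give index $0$, and $(H_s,\xi^j_s)$ for $s\ge1$. We approximate it by a function $\bar V_\ell$ of those with $|s-\ell|\le n$, where $n=\lceil1000\Lambda/\delta\rceil=\tilde O(d^{1/4})$.

Run \eqref{eq:forward} with the same $H_s$'s from $\bar\Sigma_{\ell-n}=I$, or from the inputs if $\ell\le n$. Then run \eqref{eq:back} along this new forward pass, with the same $\xi^j_s$'s. Start it from $\bar\zeta_{\ell+n}=0$, or from $\bar\zeta_L=H_L^T\bar D_Lv$ if $\ell+n\ge L$. Let $\bar V_\ell$ be the resulting value of $V_\ell$, truncated at $2R^2/d$.

The proof of lemma \ref{lem:forward} shows that $\bar\Sigma_s$ stays in $\cR$. Given $\Sigma_s$ and $\bar\Sigma_s$, each entry of $\Sigma_{s+1}-\bar\Sigma_{s+1}$ is an average of $d$ independent variables of sub-exponential norm $O(\|\Sigma_s^{1/2}-\bar\Sigma_s^{1/2}\|)=O(r|\Sigma_s-\bar\Sigma_s|_\infty)$. By Bernstein and lemma \ref{lem:mean}, w.h.p.
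\[
|\Sigma_{s+1}-\bar\Sigma_{s+1}|_\infty\le(1-\delta+O(r\epsilon))|\Sigma_s-\bar\Sigma_s|_\infty\le(1-\delta/2)|\Sigma_s-\bar\Sigma_s|_\infty .
\]
The difference is therefore below $N^{-400}$ from layer $\ell-1$ on. W.h.p.\ all pre-activations exceed $N^{-200}$ in absolute value, so from layer $\ell$ on the two passes have the same signs. Their maps $\Psi_s$ then differ by at most $N^{-100}$ on the ball of radius $R$. By lemma \ref{lem:back}, $\|\zeta_{\ell+1}-\bar\zeta_{\ell+1}\|\le R(3/4)^{n-1}+4N^{-100}$. Hence $|V_\ell-\bar V_\ell|\le N^{-10}$ w.h.p.

Within each residue class modulo $2n+1$ the $\bar V_\ell$'s are independent. Applying Azuma to each class, and then Cauchy--Schwarz, gives $\sum_\ell(\bar V_\ell-\E\bar V_\ell)=\tilde O(\sqrt{nt}/d)$. The construction is symmetric under permutations of the inputs, so $\E\bar V_\ell$ does not depend on $j$.
\end{proof}
Both errors are $o(\sqrt{t/d})$ when $C$ is large.
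\end{proof}

\subsection{Proof}

We now show that a typical example is dominated in all the deep layers at once.

\begin{lemma}\label{lem:dom}
Let $r=\lceil\Lambda^{10}\rceil$. W.p.\ $1-o(1)$, for $i\in\{1,2\}$ and all $0\le t<L$,
\[
\|b^i_{L-t}\|^2\le10\,e^{-\sqrt{t/d}}\max_{3\le j\le r}\|b_{L-t}^j\|^2 .
\]
\end{lemma}
\begin{proof}
The steps of the walks have variance $(2+o(1))/d$ and fourth moment $O(d^{-2})$. We use three standard facts \cite{Pe}: the Berry--Esseen theorem, Kolmogorov's inequality, and the maximal inequality $\Pr(\max_{t\le T}Y_t\ge a+\sqrt{2\mathrm{Var}Y_T})\le2\Pr(Y_T\ge a)$.

Let $T_0=\lceil\sqrt d\rceil$. W.p.\ $1-o(1)$, the walks $Y^1,Y^2,Y^3$ stay in $[-1,1]$ up to time $T_0$. With lemma \ref{lem:walk}, this settles $t\le T_0$.

Now let $T$ be one of the $O(\Lambda)$ numbers $T_0,2T_0,4T_0,\ldots$ that are below $L$. Put $s^2=\mathrm{Var}Y^1_T$ and $\tau=2\sqrt{\ln\Lambda}$. For $i\in\{1,2\}$,
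\[
\Pr\Big(\max_{t\le2T}Y^i_t\ge(\sqrt2\tau+2)s\Big)\le2e^{-\tau^2/2}+O(d^{-1/4})=O(\Lambda^{-2}).
\]
For $j\ge3$, consider the event that $Y^j_T\ge2\tau s$ and $|Y_t^j-Y^j_T|\le2s$ for all $t\in[T,2T]$. Its probability is at least $\frac34\left(\Pr(\cn(0,1)\ge2\tau)-O(d^{-1/4})\right)\ge\Lambda^{-9}$. These events are independent, so one of them occurs w.p.\ $1-e^{-\Omega(\Lambda)}$.

Thus, w.p.\ $1-o(1)$, for every $T$ there is $j\ge3$ such that for $i\in\{1,2\}$ and all $t\in[T,2T]$,
\[
Y^j_t-Y^i_t\ge\left((2-\sqrt2)\tau-4\right)s\ge3\sqrt{t/d}.
\]
Lemma \ref{lem:walk} finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:gauss}]
Call example $i$ {\em weak} if $\|G^i_\ell\|_F^2\le20e^{-\sqrt{(L-\ell)/d}}s_\ell^2$ for all $\ell$. This property depends only on $W$ and the inputs. Recall that $\|G_\ell^i\|_F=\lambda^{L-\ell+1}\|b^i_\ell\|\|a^i_{\ell-1}\|$. By lemmas \ref{lem:forward} and \ref{lem:dom} and by symmetry, each example is weak w.p.\ $1-o(1)$. By Markov's inequality, the set $I$ of weak examples has size $m-o(m)$ w.p.\ $1-o(1)$.

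Condition on $W$, the inputs, and the labels outside $I$. Then $\hat G_\ell$ is a known shift of the output of $d^2$ Gaussian channels. The noise variance is $N^{-2\alpha}s_\ell^2$, and the total signal power is $\sum_{i\in I}\|G^i_\ell\|_F^2$. Let $\Lambda'=\ln(mN^{2\alpha})$. By the capacity formula for the Gaussian channel \cite[chapter 9]{CT}, the mutual information $\mathcal I$ between $(y_i)_{i\in I}$ and $\hat G$ satisfies
\[
\mathcal I\le\sum_\ell\frac{d^2}2\ln\left(1+\frac{\sum_{i\in I}\|G^i_\ell\|_F^2}{d^2N^{-2\alpha}s_\ell^2}\right)\le\frac{d^2}2\sum_{t\ge0}\ln\left(1+e^{\Lambda'-\sqrt{t/d}}\right)=O(d^3\Lambda'^3)=o(m).
\]
Indeed, each term with $t\le4d\Lambda'^2$ is at most $\Lambda'+1$, and the other terms add up to $O(d)$.

Let $X=\sum_{i\in I}y_i\hat y_i$. If these labels were independent of $\hat G$, we would have $\E e^{X^2/(4m)}\le\sqrt2$. The Donsker--Varadhan inequality therefore gives $\E X^2/(4m)\le\mathcal I+\ln\sqrt2$. So $\E X^2=o(m^2)$, and w.p.\ $1-o(1)$ we have $\sum_{i=1}^my_i\hat y_i=o(m)$.
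\end{proof}

\section{Proof of theorem \ref{thm:lin}}

Let $\theta_\ell=\eta_\ell d\lambda^{2(L-\ell+1)}$. Then
\[
\hlin(x_i)=h_W(x_i)+\sum_jy_jK_{ij},\qquad K_{ij}=\sum_\ell\theta_\ell\frac{\inner{a^i_{\ell-1},a^j_{\ell-1}}}d\inner{b^i_\ell,b^j_\ell}.
\]
For two inputs we write $K_{12}=\sum_\ell c_\ell\beta_\ell$, where $\beta_\ell=\inner{\hat b_\ell,\hat b'_\ell}$ and $c_\ell=\theta_\ell\rho_{\ell-1}\|b_\ell\|\|b'_\ell\|$.

\begin{proof}[Proof of the first part]
Let $n=\min(L,\lfloor d/\Lambda^2\rfloor)$. Take $\theta_\ell=\gamma/n$ in the top $n$ layers and $\theta_\ell=0$ in the others. We use \eqref{eq:back} with $r=2$. W.h.p.\ each increment of $\ln\|b_\ell\|^2$ is $\|P_\ell^\perp\xi_\ell\|^2/d-1+O(\Lambda/d)$. By Bernstein, in the top $n$ layers $|\ln\|b_\ell\|^2|=O(\sqrt{n\Lambda/d}+n\Lambda/d)=o(1)$. Hence $K_{ii}=(1+o(1))\gamma$.

As long as this bound and those of lemmas \ref{lem:forward} and \ref{lem:back} have held so far, $\inner{b_\ell,b'_\ell}$ has conditional mean $\tilde O(1/d)$ and sub-exponential norm $O(d^{-1/2})$, by \eqref{eq:mean} and the two sentences following it. Also, $\beta_L$ and all the $\rho_\ell$'s are $O(\epsilon)$. Apply Bernstein to the martingale stopped when one of these bounds fails. W.h.p.,
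\[
K_{12}=\frac{\gamma\epsilon}n\,\tilde O\left(\sqrt{n/d}+n/d\right)=\tilde O\left(\frac{\gamma}{d\sqrt n}\right).
\]
Azuma now gives $\sum_{j\ne i}y_jK_{ij}=\tilde O(\gamma\sqrt{m/(nd^2)})=o(\gamma)$ for all $i$, while $|h_W(x_i)|\le\gamma/10$. The noise contributes $o(1)$, as in the proof of theorem \ref{thm:orth}.
\end{proof}

The second part needs two anti-concentration inequalities.

\begin{fact}\label{fact:anti}
\begin{enumerate}
\item {\em (Erd\H os \cite{Er})} If at least $n$ of the numbers $w_j$ have $|w_j|\ge a>0$, then $\sum_jy_jw_j$ falls in any given interval of length $b$ w.p.\ $O((1+b/a)/\sqrt n)$.
\item {\em (see \cite{RV})} If the $X_\ell$'s are independent with densities at most $B$, and $w$ is a unit vector, then $\sum_\ell w_\ell X_\ell$ has density at most $\sqrt2B$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:anti}
For every $\kappa>0$, $\Pr\left(K_{12}^2<\kappa^2\sum_{\ell<L}c_\ell^2\right)=O(\kappa\epsilon d+N^{-20})$.
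\end{lemma}
\begin{proof}
Take $r=2$, condition on a forward pass that satisfies lemma \ref{lem:forward}, and write $w_\ell=P_\ell^\perp\xi_\ell$ and $w'_\ell=P^\perp_\ell\xi'_\ell$. Their joint density is proportional to $\prod_{\ell<L}\varphi_\ell(\beta_{\ell+1})$, where
\[
\varphi_\ell(\beta)=(1-\beta^2)^{-\frac{d-2}2}\exp\left(-\frac{\|w_\ell\|^2+\|w'_\ell\|^2-2\beta\inner{w_\ell,w'_\ell}}{2(1-\beta^2)}\right).
\]
Let $E_\ell$ be the span of $w_\ell$ and the columns of $U_\ell$ and $D_\ell'H_\ell$. It has dimension at most $5$. For all $\ell$, condition further on $w_\ell$, on $\|w'_\ell\|$, and on the projection of $w_\ell'$ to $E_\ell$. By \eqref{eq:back} and downward induction, this fixes every $b_\ell$, $\zeta'_\ell$ and $\|b'_\ell\|$, and hence every $c_\ell$. It also fixes the functions $\varphi_\ell$.

What remains random is the direction $\omega_\ell$ of the component of $w_\ell'$ in $E_\ell^\perp$. We have $\beta_\ell=\inner{D'_\ell\hat b_\ell,D'_\ell\hat b'_\ell}=q_\ell+\inner{u_\ell,\omega_\ell}$, for a fixed number $q_\ell$ and a fixed vector $u_\ell\in E_\ell^\perp$. The density therefore factorizes, and $\beta_1,\ldots,\beta_{L-1}$ are now independent. With $\varphi_0\equiv1$, the density of $\beta_\ell$ is proportional to
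\[
\left(1-(\beta-q_\ell)^2/\|u_\ell\|^2\right)_+^{(\dim E_\ell^\perp-3)/2}\varphi_{\ell-1}(\beta).
\]
W.h.p.\ the vectors $w_\ell$, $w_\ell'$ and $D'_\ell D_\ell w_\ell$ have norm $(1+o(1))\sqrt d$, and their projections on the span of $U_\ell$ and $D'_\ell H_\ell$ have norm $O(\sqrt\Lambda)$. Moreover, the last two have inner product $O(\epsilon d)$ with $w_\ell$. So $D'_\ell\hat b_\ell$ and $D'_\ell\hat b'_\ell$ have projections of norm $O(\epsilon)$ on $E_\ell$, which gives $q_\ell=O(\epsilon)$ and $\|u_\ell\|=1-o(1)$.

By lemma \ref{lem:back}, w.h.p.\ all the $\beta_\ell$'s lie in an interval $[-C_1\epsilon,C_1\epsilon]$, where $C_1\ge1$ is a constant. Conditioning on this keeps them independent. By the bounds above, each log-density has derivative $O(\epsilon d)$ on this interval, which is longer than $1/(\epsilon d)$. So the conditioned densities are $O(\epsilon d)$, and item 2 of fact \ref{fact:anti} applies.
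\end{proof}

\begin{proof}[Proof of the second part]
We may assume that some $\theta_\ell$ is positive, as otherwise $\hlin$ ignores the labels. Take $r=\lceil\Lambda^{10}\rceil$, and let
\[
K^*=\max_{2\le j\le r}|K_{1j}|,\qquad T^2=\sum_{\ell<L}\theta_\ell^2\|b_\ell^1\|^2\max_{3\le j\le r}\|b^j_\ell\|^2 .
\]

\begin{claim}\label{cl:row}
There is a number $M=\tilde O(d\sqrt{L_*})$, $M\ge1$, such that $K_{11}\le MK^*$ w.p.\ $1-o(1)$.
\end{claim}
\begin{proof}
All statements here hold w.p.\ $1-o(1)$. For all $\ell\ge0$ and $2\le j\le r$ we have $|\inner{a^1_\ell,a^j_\ell}|/d\ge1/(r^2\sqrt d)$. For $\ell=0$ this is because the inputs are Gaussian, and for $\ell\ge1$ it is item 1 of lemma \ref{lem:forward}. Lemma \ref{lem:anti}, applied to each pair $(1,j)$ with $\kappa=1/(r^2\epsilon d)$, then gives $T=\tilde O(dK^*)$. By Cauchy--Schwarz and lemma \ref{lem:dom}, for $i\in\{1,2\}$,
\[
\sum_{\ell<L}\theta_\ell\|b^1_\ell\|\|b^i_\ell\|\le T\Big(10\sum_{t<L}e^{-\sqrt{t/d}}\Big)^{1/2}=O(T\sqrt{L_*}).
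\]
The case $i=1$ gives $K_{11}=O(\theta_L+T\sqrt{L_*})$. The case $i=2$ gives $|K_{12}-\theta_L\rho_{L-1}\beta_L|=O(\epsilon^2T\sqrt{L_*})$. Given $\Sigma_{L-1}$, $d\beta_L$ is a sum of $d$ independent signs of mean $o(1)$, so $|\beta_L|\ge1/(\Lambda\sqrt d)$ by Berry--Esseen. Hence $\theta_L=\tilde O(dK^*+T\sqrt{L_*})$, and the claim follows.
\end{proof}

Given $W$ and $x_1$, the variables $K_{1j}$, $j\ge2$, are i.i.d. Let $\pi$ be the conditional probability that $|K_{12}|\ge K_{11}/M$. If $\pi\le\frac1{2r}$, then the event of claim \ref{cl:row} has conditional probability at most $\frac12$. So w.p.\ $1-o(1)$ we have $\pi>\frac1{2r}$, and at least $\frac m{5r}$ indices $j\ge3$ have $|K_{1j}|\ge K_{11}/M$. By exchangeability, w.p.\ $1-o(1)$ at least $\sqrt m$ indices $j\ge3$ have $|K_{1j}|\ge|K_{12}|$. By item 1 of fact \ref{fact:anti},
\[
\Pr\Big(\Big|h_W(x_1)+\sum_{j\ge3}y_jK_{1j}\Big|\le2\max(K_{11},|K_{12}|)\Big)\le O\left(M\sqrt{r/m}+m^{-1/4}\right)+o(1)=o(1).
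\]
Thus, w.p.\ $1-o(1)$, $\hlin(x_1)$ is nonzero and has the sign of a variable that does not depend on $y_1,y_2$. The same holds for $\hlin(x_2)$. It follows that $\E\,y_1y_2\sign\hlin(x_1)\sign\hlin(x_2)=o(1)$. By symmetry $\E\left(\frac1m\sum_iy_i\sign\hlin(x_i)\right)^2=o(1)$, and Markov's inequality completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALG} C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
\bibitem{Bo} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. Comm. Math. Phys., 2014.
\bibitem{BAM} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
\bibitem{Bw} R. Bowen. $\omega$-limit sets for Axiom A diffeomorphisms. J. Differential Equations, 1975.
\bibitem{BELM} S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
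\bibitem{CT} T. Cover and J. Thomas. Elements of Information Theory, second edition. Wiley, 2006.
\bibitem{D19} A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. arXiv:1911.09873, 2019.
\bibitem{D20} A. Daniely. Memorizing Gaussians with no over-parameterizaion via gradient decent on neural networks. arXiv:2003.12895, 2020.
\bibitem{DKR} H. Day, Y. Kahn and D. A. Roberts. Feature learning and generalization in deep networks with orthogonal weights. arXiv:2310.07765, 2023.
\bibitem{Er} P. Erd\H os. On a lemma of Littlewood and Offord. Bull. Amer. Math. Soc., 1945.
\bibitem{Go} M. I. Gordin. The central limit theorem for stationary processes. Dokl. Akad. Nauk SSSR, 1969.
\bibitem{HN} B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.
\bibitem{HXP} W. Hu, L. Xiao and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. ICLR, 2020.
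\bibitem{HDX} W. Huang, W. Du and R. Y. D. Xu. On the neural tangent kernel of deep networks with orthogonal initialization. IJCAI, 2021.
\bibitem{MZ} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. Ann. Statist., 2022.
\bibitem{Pe} V. V. Petrov. Limit Theorems of Probability Theory. Oxford University Press, 1995.
\bibitem{RV} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. Int. Math. Res. Not., 2015.
\bibitem{Tr} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{VYS} G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.
\bibitem{Ve} R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
\bibitem{Wa} M. J. Wainwright. High-Dimensional Statistics. Cambridge University Press, 2019.
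\bibitem{XPS} L. Xiao, J. Pennington and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
\bibitem{YY} X. Yang and Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
\end{thebibliography}

\end{document}
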